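# Penalized Fractional Values in Covering and Packing: Sharp Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study 0-1 programs with $m$ constraints in which a variable may be left fractional in exchange for a penalty, and ask how approximability depends on the penalty. In set covering, let a fraction $x$ of a set cost between $x$ and $\psi(x)$ times its full price, where $\psi$ is nondecreasing and subadditive (for instance, concave). We prove that, unless P = NP, the best polynomial-time approximation ratio is

$$(1+o(1))\inf_{\theta>0,\ 0<x\le 1}\frac{\psi(x)\,(\theta+\ln m)}{1-e^{-\theta x}}.$$

The formula interpolates between linear programming and Feige's $\ln m$ threshold, through values such as $\ln\ln m$ and $3.13\ldots\sqrt{\ln m}$. We prove a companion formula for packing programs whose profit shape is superadditive and satisfies a doubling condition. When small fractions earn no profit, the packing threshold is a power of $m$, and we determine its exponent. Both formulas are attained by greedy algorithms. Their lower bounds come from one deterministic reduction, whose covering instances are hard for all penalties simultaneously.

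**Keywords:** set covering, packing, penalty functions, approximation algorithms, hardness of approximation.

## 1 Introduction

An integer program forbids fractional decisions, while its linear relaxation offers them for free. Many applications lie in between, since a job, a delivery or a data packet can be split at a price. Malaguti, Monaci, Paronuzzi and Pferschy [11] proposed to study integer optimization with a general penalty on fractional values. They analyzed the case of one knapsack constraint, which admits a fully polynomial approximation scheme under a mild computability assumption, whatever the penalty.

With many constraints the two extremes are far apart. Linear programs are solvable in polynomial time, whereas set covering and set packing have no constant approximation ratio unless P = NP. We determine where a given penalty places the problem between these extremes.

A *cost shape* is a nondecreasing function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(x)\ge x$. Given $A\in\{0,1\}^{m\times n}$ without zero rows, costs $c_j>0$, and arbitrary functions $F_j$ with $c_jx\le F_j(x)\le c_j\psi(x)$, the penalized covering problem is

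$$\mathrm{Cover}(\psi):\qquad \min\Big\{\sum_j F_j(x_j):\ Ax\ge \mathbf 1,\ x\in[0,1]^n\Big\}.$$

A *profit shape* is a nondecreasing function $\varphi:[0,1]\to[0,1]$ with $\varphi(1)=1$ and $\varphi(x)\le x$. Given $A\in[0,1]^{m\times n}$, profits $p_j>0$, and arbitrary functions $F_j$ with $p_j\varphi(x)\le F_j(x)\le p_jx$, the penalized packing problem is

$$\mathrm{Pack}(\varphi):\qquad \max\Big\{\sum_j F_j(x_j):\ Ax\le \mathbf 1,\ x\in[0,1]^n\Big\}.$$

Thus every item has its own penalty, and the shape bounds its relative size. Packing with $m=1$ is the setting of [11].

The thresholds are expressed by the functions

$$\gamma(L)=\inf_{\theta>0,\ 0<x\le1}\frac{\psi(x)(\theta+L)}{1-e^{-\theta x}},\qquad \rho(L)=\sup_{\theta>L,\ 0<x\le1}\frac{\varphi(x)(\theta-L)}{e^{\theta x}-1}.\tag{1}$$

**Literature review.** For set covering with column sums at most $k$, the greedy algorithm has ratio $1+\ln k$ (Chvátal [6]). Feige [8] established the $\ln m$ threshold. It became an NP-hardness result through the work of Moshkovitz and Raz [13], Moshkovitz [12], and Dinur and Steurer [7]. Trevisan [19] treated constant $k$.

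Restricting all variables to multiples of one step $\xi$ gives an integer program of width $1/\xi$. Known rounding methods for such programs [9, 15, 18, 20] give the order of magnitude of our upper bounds, and our algorithms adapt their potential functions. Hardness results for a given width are also known [4, 5]. Lower bounds matching (1) require more: positive instances must have good *integer* solutions, while negative instances must exclude good *fractional* solutions mixing values of all magnitudes.

Barman, Fawzi and Fermé [1] obtained tight ratios for maximum coverage with a concave sublinear reward on each row. Their result is close in spirit, but their variables are integral and their ratios are constants. Brakensiek and Guruswami [3] interpolated between 0-1 and linear programming in terms of exponential running time. We are not aware of earlier thresholds for general penalties on the variables.

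**Paper contribution.** All lower bounds assume P ≠ NP.

1. For every subadditive cost shape, the best polynomial-time ratio for $\mathrm{Cover}(\psi)$ is $(1+o(1))\gamma(\ln m)$. With column sums at most $k$, it is $(1+o(1))\gamma(\ln k)$ as $k\to\infty$ (Theorems 1 and 4).
2. For every superadditive profit shape with $\varphi(x)=O(\varphi(x/2))$, the best fraction of the optimum of $\mathrm{Pack}(\varphi)$ that can be guaranteed is $(1+o(1))\rho(\ln m)$ (Theorems 2 and 5).
3. These lower bounds follow from one gap theorem (Theorem 3), which is the main step of the paper.
4. If $x_0=\inf\{x:\varphi(x)>0\}$ is positive, the best exponent of $m$ in the packing ratio is $1/\lceil 1/x_0\rceil$ (Theorem 6). This complement uses standard methods.

Table 1 lists some consequences. Its first three penalties are the linear ones tested in [11].

| Penalty $f(x)$, $0<x<1$ | Covering | Packing |
|---|---|---|
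| $\Delta$, with $0<\Delta\le1$ | $\Delta\ln m$ | $m^{1/\lceil1/\Delta\rceil}$ |
| $\Delta(1-x)$, with $0<\Delta\le 1$ | $\Delta\ln m$ | $m^{1/(1+\lceil1/\Delta\rceil)}$ |
| $\Delta x$, with $0<\Delta<1$ | $1+\Delta$ | $1/(1-\Delta)$ |
| $\Delta x(1-x)$, with $0<\Delta<1$ | $1+\Delta$ | $1/(1-\Delta)$ |
| $x(1-x)$ | $2$ | $6.17\ldots\ln m$ |
| $\Delta x(1-x)$, with $\Delta>1$ | $1+\Delta$ | $m^{1/\lceil\Delta/(\Delta-1)\rceil}$ |
| $x\ln(1/x)$ | $\ln\ln m$ | $m^{1/3}$ |
| $\sqrt x-x$ | $3.13\ldots\sqrt{\ln m}$ | $m^{1/4}$ |

Table 1: Best polynomial-time ratios. Powers of $m$ are tight in the exponent, and all other entries up to a factor $1+o(1)$.

## 2 Structural results

A cost shape is *subadditive* if $\psi(x+y)\le\psi(x)+\psi(y)$ whenever $x+y\le1$. A profit shape is *superadditive* if it satisfies the reverse inequality. It is *doubling* if $\varphi(x)\le C\varphi(x/2)$ for some constant $C$ and all $x$.

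A concave penalty $f\ge0$ gives the shapes $\min\{1,x+f(x)\}$ and $\max\{0,x-f(x)\}$ on $(0,1)$. The truncations are harmless, since a covering variable can be raised to 1 and a packing variable lowered to 0. The first shape is concave, hence subadditive. The second is convex, hence superadditive.

**Assumption 1** *The shape is fixed and can be evaluated in constant time.*

**Proposition 1** *(a) For $\lambda\ge1$ we have $1\le\gamma(L)\le\gamma(\lambda L)\le\lambda\gamma(L)$. For $L\ge4$ we have $\gamma(L)\le2L$.*

*(b) If $\varphi$ is doubling, then $\rho(L)\ge L^{-O(1)}$ for $L\ge2$, and $\rho(L)\le\rho((1-\eta)L)\le(1+C\eta)\rho(L)$ for $0\le\eta\le1/2$.*

**Proof.** Part (a) follows from (1) and $1-e^{-\theta x}\le\theta x$. For its last claim take $x=\theta=1$.

For (b), doubling and monotonicity give $\varphi(x)\ge x^{\log_2C}/C$. Taking $x=1/L$ and $\theta=2L$ proves the first claim. The substitution $(\theta,x)\mapsto(2\theta,x/2)$ shows that $\rho(L/2)\le(C/2)\rho(L)$. Moreover, $\rho$ is a supremum of nonnegative multiples of $\max\{0,\theta-L\}$, so it is nonincreasing and convex. Hence

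$$\rho((1-\eta)L)\le(1-2\eta)\rho(L)+2\eta\rho(L/2)\le(1+C\eta)\rho(L).\qquad\square$$

Nearly optimal parameters in (1) can be found by enumeration.

**Proposition 2** *Let $L\ge2$ be an integer, $\psi$ subadditive and $\varphi$ superadditive. Both values in (1) change by a factor at most $1+O(1/L)$ if $\theta$ is restricted to multiples of $1/L$ in $(0,L^2]$, and $x$ to multiples of $L^{-4}$ in $[L^{-3},1]$.*

**Proof.** We modify an arbitrary pair $(\theta,x)$ in three steps, each losing a factor $1+O(1/L)$.

If $\theta>L^2$, replace it by $L^2$. This is allowed because $\theta/(1-e^{-\theta x})$ increases with $\theta$ and $\theta/(e^{\theta x}-1)$ decreases.

If $x<L^{-3}$, replace it by an integer multiple $rx\in[L^{-3},2L^{-3}]$. We have $\psi(rx)\le r\psi(x)$ and $\varphi(rx)\ge r\varphi(x)$. Since $\theta rx\le2/L$, each denominator is multiplied by $r$ up to a factor $1+O(1/L)$.

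Finally, round $\theta$ up. For covering, round $x$ down and use the concavity of $1-e^{-\theta x}$. For packing, round $x$ up and use $(e^{u'}-1)/(e^u-1)\le(u'/u)e^{u'-u}$ for $u'\ge u>0$. $\square$

### 2.1 Evaluating the formulas

The following computations, for $L\to\infty$, give the entries of Table 1 that are not powers of $m$.

*A jump at zero.* If $\psi(0^+)=\Delta>0$, then $\gamma(L)\ge\Delta L$. Taking $x=L^{-1/3}$ and $\theta=L^{2/3}$ shows that $\gamma(L)\sim\Delta L$.

*A finite slope at zero.* The covering expression in (1) is at least $(\psi(x)/x)\max\{1,xL\}$. If $\psi(x)/x\to a$ as $x\to0$, this gives $\liminf\gamma(L)\ge a$. Letting $x\to0$ and then $\theta\to\infty$ gives $\gamma(L)\le a$. Similarly, $\varphi(x)/x\to a$ implies $\rho(L)\to a$. Indeed, the packing expression is at most $\varphi(x)/x$, and it tends to zero uniformly for $x$ bounded away from zero.

*Entropy.* For $\psi(x)=x+x\ln(1/x)$, the same lower bound gives $\gamma(L)\ge\ln L-\ln\ln L$, by distinguishing whether $x\ge(\ln L)/L$. Taking $\theta=L\ln L$ and $x=1/(L\ln^2L)$ shows that $\gamma(L)\sim\ln L$.

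*Powers.* For the shape $x^q$, the substitution $u=\theta x$ separates the variables. For large $L$,

$$\gamma(L)=\frac{L^{1-q}}{q^q(1-q)^{1-q}}\min_{u>0}\frac{u^q}{1-e^{-u}}\quad(0<q<1),$$

$$\frac1{\rho(L)}=\frac{q^qL^{q-1}}{(q-1)^{q-1}}\min_{u>0}\frac{e^u-1}{u^q}\quad(q>1).$$

The numerical constants in Table 1 correspond to $q=1/2$ and $q=2$.

## 3 Greedy algorithms

Let $z^{LP}$ be the value of the linear relaxation without penalties. It is a lower bound on the covering optimum and an upper bound on the packing optimum.

We describe the algorithms with exact exponentials, but finite precision suffices. Choosing columns within a factor $1+1/L$ of the best ratio, and dividing the budget of Algorithm 2 by this factor, changes the guarantees by a factor $1+O(1/L)$.

### 3.1 Covering

Suppose that all column sums are at most $k\ge2$. Put $L=\lceil1+\ln k\rceil$, and let $(\theta,\xi)$ be the best pair for $\gamma(L)$ in Proposition 2. For the current solution $x$, let $u_i=e^{\theta(1-(Ax)_i)}$ if $(Ax)_i<1$, and $u_i=0$ otherwise. Put $U_j=\sum_ia_{ij}u_i$.

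**Algorithm 1**

1. Set $x:=0$.
2. While some $u_i>0$, choose $j$ with $U_j>0$ minimizing $c_j/U_j$, and set $x_j:=\min\{1,x_j+\xi\}$.
3. Return $x$.

**Theorem 1** *If $\psi$ is subadditive, Algorithm 1 finds in polynomial time a solution of cost at most $(1+O(1/\ln k))\,\gamma(\ln k)\,z^{LP}$.*

**Proof.** There are at most $n\lceil1/\xi\rceil$ iterations. Put $\alpha=1-e^{-\theta\xi}$. When column $j$ is chosen, let $\delta_i$ be the decrease of $u_i$, and charge row $i$ the amount $c_j\delta_i/(\alpha U_j)$. Every row of column $j$ has $\delta_i\ge\alpha u_i$, so the charges sum to at least $c_j$.

Fix any column $h$. By the greedy rule, its rows receive in one iteration at most $c_h/\alpha$ times the relative decrease of $U_h$. Initially $U_h\le ke^\theta$, and $U_h\ge1$ as long as it is positive. Its relative decreases therefore sum to at most $\ln(ke^\theta)+1\le\theta+L$.

Let $y$ be an optimal solution of the relaxation. Since $Ay\ge\mathbf 1$, the total charge is at most $\sum_hy_hc_h(\theta+L)/\alpha$. A column chosen $r$ times costs at most $c_j\psi(\min\{1,r\xi\})\le rc_j\psi(\xi)$. The final cost is thus at most $\psi(\xi)(\theta+L)z^{LP}/\alpha$. Propositions 1 and 2 complete the proof. $\square$

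### 3.2 Packing

Compute a basic optimal solution $y$ of the relaxation. It has at most $m$ fractional components. Delete the items with $y_j=0$, and merge those with $y_j=1$ by adding their columns and their profits. The merged column has entries at most 1, because $Ay\le\mathbf1$. Then append the bounds $x_j\le1$ as rows.

We obtain at most $m+1$ items, at most $2m+1$ rows, and a feasible $y$ of linear value $z^{LP}$. Every solution $x$ of the new instance yields an original solution of profit at least $\sum_jp_j\varphi(x_j)$. Put $L=\lceil\ln(2m+1)\rceil$, and let $(\theta,\xi)$ be the best pair for $\rho(L)$ in Proposition 2.

**Algorithm 2**

1. Set $x:=0$, $S:=0$ and $\Lambda:=z^{LP}(\theta-L)/(e^{\theta\xi}-1)$.
2. Choose $j$ minimizing $\sum_ia_{ij}e^{\theta(Ax)_i}/p_j$. If $S+p_j\le\Lambda$, increase $x_j$ by $\xi$ and $S$ by $p_j$, and repeat this step.
3. Return $x$ if $\varphi(\xi)S\ge p_{\max}$. Otherwise return the most profitable item, taken whole.

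**Theorem 2** *If $\varphi$ is superadditive and doubling, Algorithm 2 finds in polynomial time a solution of profit at least $(1-o(1))\,\rho(\ln m)\,z^{LP}$.*

**Proof.** Let $\Phi=\sum_ie^{\theta(Ax)_i}$. Averaging with weights $p_jy_j$ shows that the minimum in Step 2 is at most $\Phi/z^{LP}$. For $a\in[0,1]$ we have $e^{\theta\xi a}-1\le a(e^{\theta\xi}-1)$. An iteration therefore multiplies $\Phi$ by at most $\exp((e^{\theta\xi}-1)p_j/z^{LP})$. Hence $\Phi\le e^Le^{\theta-L}=e^\theta$ throughout. So $x$ remains feasible, and there are at most $(m+1)/\xi$ increments.

At termination $S>\Lambda-p_{\max}$. By superadditivity, $x$ earns at least $\varphi(\xi)S$. The returned solution thus earns at least

$$\frac{\varphi(\xi)\Lambda}{1+\varphi(\xi)}\ge\frac{(1-O(1/L))\,\rho(L)\,z^{LP}}{1+\xi}.$$

The value of $(\theta,\xi)$ in (1) lies between $L^{-O(1)}$ and $L^2/(e^{L\xi}-1)$, so $\xi=O((\ln L)/L)$. Finally, $\rho(L)\sim\rho(\ln m)$ by Proposition 1. $\square$

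## 4 One reduction for all penalties

Both algorithms use a single step size. We now construct instances on which no mixture of fractional values does asymptotically better. The construction follows Feige's partition systems [8]. The additional task is to show that the rows attain the large deviations of a Poisson-type sum, with the correct exponent, for every fractional solution.

Fix $0<\varepsilon<1/10$ and an integer $d\ge1$, and put $s=3d+12$. Let $\ell$ be a sufficiently large integer. Choose powers of two $D\in[\ell^s,2\ell^s)$ and $T\in[\ell^{3/4},2\ell^{3/4})$, and put

$$B=T^2,\qquad \Theta=\ell/\varepsilon.$$

Asymptotic notation in this section refers to $\ell\to\infty$ and depends only on $\varepsilon$ and $d$.

### 4.1 Two probabilistic tools

We first need an explicit hitting set whose size has the optimal exponent. Splitting into blocks and passing to rectangles are familiar devices in derandomization; see [2, 10, 14].

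**Lemma 1** *A set $\mathcal H\subseteq[D]^B$ of size at most $e^{\ell+o(\ell)}$ with the following property can be constructed in time $e^{O(\ell)}$. For any functions $Z_1,\dots,Z_B:[D]\to\mathbb R$ and any $w\in\mathbb R$, if a uniform $\sigma\in[D]^B$ satisfies $\sum_jZ_j(\sigma_j)>w$ with probability greater than $e^{-\ell}$, then some $\sigma\in\mathcal H$ satisfies this inequality.*

**Proof.** Divide the coordinates into $T$ blocks of length $T$. Identify $[D]^T$ with the field $\{\omega_1,\dots,\omega_q\}$ of order $q=D^T$, and put $h=1+\ln q$. For every $X>0$,

$$\Big|\Big\{r\in[q]^T:\prod_\tau r_\tau\le X\Big\}\Big|\le\sum_{r\in[q]^T}\frac X{\prod_\tau r_\tau}\le Xh^T.\tag{2}$$

Let $\mathcal H$ consist of all vectors $(\alpha+\beta\omega_{k_1},\dots,\alpha+\beta\omega_{k_T})$, where $\alpha,\beta$ are field elements and $\prod_\tau k_\tau\le e^\ell(3Th)^T$. (An integer upper estimate of this bound within a factor two serves equally well.) By (2),

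$$|\mathcal H|\le q^2e^\ell(3Th^2)^T=e^{\ell+O(T\ln\ell)},$$

and the set can be listed in the stated time.

In each block, rank the $q$ possible contents by nonincreasing contribution to the sum. The event contains more than $e^{-\ell}q^T$ points. By (2), one of them has ranks satisfying $\prod_\tau r_\tau>e^{-\ell}(q/h)^T$. Let $S_\tau$ consist of the first $r_\tau$ contents of block $\tau$. The whole product $S_1\times\dots\times S_T$ lies in the event.

Put $K_\tau=\min\{q,\lceil2Tq/r_\tau\rceil\}$, and choose $\alpha,\beta$ uniformly at random. The elements $\alpha+\beta\omega_k$ are uniform and pairwise independent. If $K_\tau<q$, Chebyshev's inequality shows that the first $K_\tau$ of them all miss $S_\tau$ with probability at most $q/(K_\tau r_\tau)\le1/(2T)$. If $K_\tau=q$, a miss requires $\beta=0$, which has probability $1/q\le1/(2T)$.

Hence some $\alpha,\beta$ succeed in every block, with indices $k_\tau\le K_\tau\le3Tq/r_\tau$. The product of these indices is at most $e^\ell(3Th)^T$, so $\mathcal H$ meets the event. $\square$

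The second tool is a converse of Chernoff's bound. It is proved by the change of measure used for Cramér's theorem.

**Lemma 2** *Let $\eta\in\{-1,1\}$. Let $W_\theta$, $0\le\theta\le\Theta$, be random variables on a finite probability space with measure $P$, continuous in $\theta$, with $W_0=0$. Let $Q_\theta$ be the probability measure proportional to $e^{W_\theta}P$. Suppose that, for all $\theta\in(0,\Theta]$,*

$$P(W_\theta>\eta\theta)\le e^{-\ell}\qquad\text{and}\qquad \operatorname{Var}_{Q_\theta}W_\theta\le\varepsilon^3\ell^2/4.$$

*Then some $\theta\in(0,\Theta]$ satisfies $\ln\mathbb E_Pe^{W_\theta}\le(\eta+\varepsilon)\theta-(1-2\varepsilon)\ell$.*

**Proof.** The relative entropy of $Q_\theta$ with respect to $P$ is

$$K(\theta)=\mathbb E_{Q_\theta}W_\theta-\ln\mathbb E_Pe^{W_\theta}.$$

It is nonnegative and continuous, and $K(0)=0$. Take the least $\theta$ with $K(\theta)=(1-\varepsilon)\ell$, or take $\theta=\Theta$ if there is none.

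By Jensen's inequality, $\mathbb E_{Q_\theta}Y\le K(\theta)+\ln\mathbb E_Pe^Y$ for every $Y$. Applying this to $\ell$ times the indicator of $\{W_\theta>\eta\theta\}$ gives

$$\ell\,Q_\theta(W_\theta>\eta\theta)\le(1-\varepsilon)\ell+\ln2.$$

Thus $Q_\theta(W_\theta\le\eta\theta)\ge\varepsilon/2$. By Chebyshev's inequality, $Q_\theta(W_\theta\le\mathbb E_{Q_\theta}W_\theta-\varepsilon\ell)\le\varepsilon/4$. Consequently $\mathbb E_{Q_\theta}W_\theta\le\eta\theta+\varepsilon\ell$, and

$$\ln\mathbb E_Pe^{W_\theta}\le\eta\theta+\varepsilon\ell-K(\theta).$$

If $K(\theta)=(1-\varepsilon)\ell$, the claim follows directly. Otherwise it follows from $K(\theta)\ge0$ and $\varepsilon\theta=\ell$. $\square$

### 4.2 The matrix

A *Label Cover* instance consists of a bipartite graph $(V,U,E)$, label sets $\Sigma_v$ for $v\in V$, a label set $\Sigma$ for $U$, and a map $\pi_e:\Sigma_v\to\Sigma$ for each edge $e=(v,u)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to that of $u$. The *value* is the largest fraction of edges that can be satisfied. We use two known results.

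- **(LC1)** For every constant $c>0$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-c}$, on instances of size $N$ with label sets of size at most $N$ [7, Corollary 1.4].
- **(LC2)** For every constant $\delta\in(0,1/2)$, it is NP-hard to distinguish value 1 from value at most $\delta$, on instances whose degrees and label sets have size $\delta^{-O(1)}$. This is Raz's theorem [16] applied to the bounded-occurrence formulas of [8].

Some formulations allow partial maps or parallel edges. In that case we delete every label on which a map is undefined or two parallel maps disagree. This preserves both cases, and an empty label set identifies a negative instance.

From now on the value is either 1 or at most $\ell^{-s}$. Replace each $v\in V$ by $\deg(v)$ copies with the same neighbors and maps. Sample an edge by choosing a uniform original edge and then a uniform copy of its endpoint in $V$. The value is unchanged, and the endpoint in $V$ is now uniformly distributed.

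*Tests.* Choose $u\in U$ with its marginal probability. Partition $[0,1)$ into intervals whose lengths are the conditional probabilities of the edges at $u$. Choose $\alpha,\beta$ independently and uniformly in $[0,1)$. For $i\in[D]$, let $e_i=(v_i,u)$ be the edge whose interval contains $\alpha+i\beta\bmod1$, and write $\pi_i=\pi_{e_i}$. We call $t=(e_1,\dots,e_D)$ a *test*.

Given $u$, the edges $e_i$ are pairwise independent and have the conditional edge distribution. In particular, each $v_i$ is uniform in $V$. The test is constant on the cells of an arrangement of $O(D^2\deg u)$ lines in the unit square. So the $O(D^4\deg^2u)$ tests of positive probability at $u$ can be listed in polynomial time.

*Buckets.* Let $\mathcal G$ be a pairwise independent family of maps $g:\Sigma\to[B]$ with uniform values. Truncated affine maps over a binary field give such a family of size $O((|\Sigma|+B)^2)$. For $\mu\in\mathbb R^\Sigma$, the variances of the $B$ sums $\sum_{b:g(b)=j}\mu_b$ add up to at most $\|\mu\|_2^2$. Hence some $g\in\mathcal G$ satisfies

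$$\Big|\sum_{b:\,g(b)=j}\mu_b-\frac1B\sum_b\mu_b\Big|\le\|\mu\|_2\qquad\text{for all }j\in[B].\tag{3}$$

*Rows and columns.* There is a variable $x_{v,a}$ for each $v\in V$ and $a\in\Sigma_v$. For a test $t$ and a map $g\in\mathcal G$, put

$$Z_j(i)=\sum_{a:\ g(\pi_i(a))=j}x_{v_i,a}\qquad(j\in[B],\ i\in[D]).$$

The rows of $A$ are the linear forms

$$\sum_ax_{v,a}\quad(v\in V),\qquad\qquad\sum_{j=1}^BZ_j(\sigma_j)\quad(t\text{ a test},\ g\in\mathcal G,\ \sigma\in\mathcal H).$$

Within a test, each variable belongs to only one bucket $j$. Thus $A$ is a 0-1 matrix.

**Lemma 3** *If the value is 1, then $Ax=\mathbf1$ has a 0-1 solution with $|V|$ ones.*

**Proof.** Take the indicator vector of a labeling that satisfies all edges. If $u$ has label $b$, then in every test at $u$ and for every $i$, we have $Z_j(i)=1$ for $j=g(b)$ and $Z_j(i)=0$ otherwise. $\square$

Small value enters the analysis only through the next lemma. For a vector $z=(z_{v,a})$ and a test $t$, define $z^t\in\mathbb R^\Sigma$ by

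$$z^t_b=\frac1D\sum_{i=1}^D\ \sum_{a\in\pi_i^{-1}(b)}z_{v_i,a}.$$

**Lemma 4** *Suppose that the value is at most $\ell^{-s}$, that $z\ge0$, and that $\sum_az_{v,a}\le1$ for all $v$. Then $\mathbb E_t\|z^t\|_2^2\le2\ell^{-s}$.*

**Proof.** For $e=(v,u)$, put $y^e_b=\sum_{a\in\pi_e^{-1}(b)}z_{v,a}$. Then $\|z^t\|_2^2=D^{-2}\sum_{i,i'}\langle y^{e_i},y^{e_{i'}}\rangle$. The diagonal terms contribute at most $1/D$.

Label all vertices independently. Give $v$ the label $a$ with probability at least $z_{v,a}$, and give $u$ the label $b$ with probability at least $\mathbb E[y^e_b\mid u]$. For $i\ne i'$, pairwise independence shows that $\mathbb E\langle y^{e_i},y^{e_{i'}}\rangle$ is at most the expected fraction of satisfied edges. This fraction is at most $\ell^{-s}$. $\square$

### 4.3 Fractional covers

Once $t$ and $g$ are fixed, we write $Z_j$ for $Z_j(\sigma_j)$, where $\sigma$ is uniform in $[D]^B$. These $B$ random variables are independent.

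**Proposition 3** *Suppose that the value is at most $\ell^{-s}$. For every cost shape $\psi$ and every $x\in[0,1]^n$ with $Ax\ge\mathbf1$,*

$$\sum_{v,a}\psi(x_{v,a})\ge(1-4\varepsilon)\,\gamma(\ell)\,|V|.$$

**Proof.** Define the local cost $c(t)=\frac1D\sum_i\sum_a\psi(x_{v_i,a})$. Its mean over the tests is the total cost divided by $|V|$.

Call $v$ *heavy* if $\sum_ax_{v,a}>\ell^3$, and *light* otherwise. Put $z_{v,a}=x_{v,a}/\ell^3$ for light $v$, and $z_{v,a}=0$ for heavy $v$. By Lemma 4 and Markov's inequality, $\|z^t\|_2\le\ell^{-5}$ with probability at least $1-2\ell^{-2}$. It suffices to prove $c(t)\ge(1-3\varepsilon)\gamma(\ell)$ for each such test.

Fix such a test. We may assume that $c(t)\le\gamma(\ell)\le2\ell$. Since $\psi(x)\ge x$, at most a fraction $2\ell^{-2}$ of the indices $i$ have $v_i$ heavy. Put

$$\mu_b(\theta)=\frac1D\sum_{i:\ v_i\text{ light}}\ \sum_{a\in\pi_i^{-1}(b)}\big(1-e^{-\theta x_{v_i,a}}\big).$$

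By (1), $1-e^{-\theta x}\le\psi(x)(\theta+\ell)/\gamma(\ell)$ for all $x\in[0,1]$. Therefore

$$\sum_b\mu_b(\theta)\le\frac{c(t)}{\gamma(\ell)}(\theta+\ell)\le\theta+\ell.\tag{4}$$

Also $\mu_b(\Theta)\le\Theta\ell^3z^t_b$, so $\|\mu(\Theta)\|_2\le1/(\varepsilon\ell)$.

Choose $g$ satisfying (3) for $\mu(\Theta)$, and put $M_j(\theta)=\sum_{b:g(b)=j}\mu_b(\theta)$. For all $j$ and all $\theta\le\Theta$,

$$M_j(\theta)\le M_j(\Theta)\le\frac{\Theta+\ell}B+\frac1{\varepsilon\ell}=o(1).$$

The function $1-e^{-\theta x}$ is subadditive in $x$ and bounded by 1. Hence

$$1-\mathbb Ee^{-\theta Z_j}\le M_j(\theta)+2\ell^{-2}=o(1).\tag{5}$$

We apply Lemma 2 with $\eta=-1$ and $W_\theta=-\theta\sum_jZ_j$. Every row is covered, so Lemma 1, applied to the functions $-Z_j$, gives $P(\sum_jZ_j<1)\le e^{-\ell}$. The measure $Q_\theta$ is a product measure, and $u^2e^{-u}\le1$ for $u\ge0$. By (5),

$$\operatorname{Var}_{Q_\theta}W_\theta\le\sum_j\frac{\mathbb E[(\theta Z_j)^2e^{-\theta Z_j}]}{\mathbb Ee^{-\theta Z_j}}\le2B=o(\ell^2).$$

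Both hypotheses hold. For the resulting $\theta$, inequalities (5) and (4) give

$$\begin{aligned}(1-2\varepsilon)(\theta+\ell)&\le-\sum_j\ln\mathbb Ee^{-\theta Z_j}\\&\le(1+o(1))\Big(\sum_jM_j(\theta)+2B\ell^{-2}\Big)\\&\le(1+o(1))\frac{c(t)}{\gamma(\ell)}(\theta+\ell)+o(1).\end{aligned}$$

Thus $c(t)\ge(1-3\varepsilon)\gamma(\ell)$ for large $\ell$. $\square$

### 4.4 Fractional packings

**Proposition 4** *Suppose that the value is at most $\ell^{-s}$, and put $\ell'=(1-3\varepsilon)\ell$. For every profit shape $\varphi$ and every $x\in[0,1]^n$ with $Ax\le\mathbf1$,*

$$\sum_{v,a}\varphi(x_{v,a})\le\big((1+2\varepsilon)\rho(\ell')+\ell^{-d}\big)|V|.$$

**Proof.** Put $z_{v,a}=\varphi(x_{v,a})$. The rows indexed by $V$ give $\sum_az_{v,a}\le1$. The local profit $p(t)=\sum_bz^t_b$ is at most 1, and its mean is the total profit divided by $|V|$. By Lemma 4, tests with $\|z^t\|_2>\ell^{-d-3}$ have probability at most $2\ell^{-d-6}$. It suffices to prove

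$$p(t)\le(1+2\varepsilon)\rho(\ell')+O(\ell^{-d-1})$$

for every other test.

Fix such a test, and choose $g$ satisfying (3) for $z^t$. The entries of $z^t$ in each bucket then sum to at least

$$\bar p=\max\{0,\ p(t)/B-\ell^{-d-3}\}.$$

Put $h=\ln(1+\ell^{d+2})$ and $W_\theta=\sum_j\min\{\theta Z_j,h\}$. Feasibility and Lemma 1 give $P(W_\theta>\theta)\le P(\sum_jZ_j>1)\le e^{-\ell}$. Under $Q_\theta$ the summands are independent and lie in $[0,h]$, so the variance is at most $Bh^2=o(\ell^2)$. Lemma 2 with $\eta=1$ yields $\theta\le\Theta$ with

$$0\le\sum_j\ln\mathbb Ee^{\min\{\theta Z_j,h\}}\le(1+\varepsilon)\theta-(1-2\varepsilon)\ell<R,\tag{6}$$

where $R=(1+\varepsilon)(\theta-\ell')$. In particular, $\theta>\ell'$ and $R=O(\ell)$.

Put $\lambda=\min\{(\theta-\ell')/\rho(\ell'),\ \ell^{d+2}\}$. Let $Y_j(i)\le1$ be the sum of $\varphi(x_{v_i,a})$ over the variables occurring in $Z_j(i)$. By (1) and the superadditivity of $e^{\theta x}-1$, we have $e^{\theta Z_j(i)}-1\ge\lambda Y_j(i)$. We also have $e^h-1\ge\lambda Y_j(i)$. Averaging over $i$ gives

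$$\mathbb Ee^{\min\{\theta Z_j,h\}}\ge1+\lambda\bar p.$$

Now (6) gives $B\ln(1+\lambda\bar p)\le R$. Since $R=o(B)$,

$$B\bar p\le(1+o(1))\frac R\lambda\le(1+2\varepsilon)\rho(\ell')+O(\ell^{-d-1}).$$

Together with $p(t)\le B\bar p+B\ell^{-d-3}$, this proves the claim. $\square$

### 4.5 The gap theorem

**Theorem 3** *Fix $0<\varepsilon<1/10$, an integer $d\ge1$, and a sufficiently large $\ell_0$. Given integers $\nu$ and $\ell\ge\ell_0$ and a 0-1 matrix $A$ with $e^\ell\le m\le e^{(1+\varepsilon)\ell}$ rows, it is NP-hard to distinguish the following cases.*

*(Yes) The system $Ax=\mathbf1$ has a 0-1 solution with $\nu$ ones.*

*(No) For all cost shapes $\psi$, all profit shapes $\varphi$ and all $x\in[0,1]^n$,*

$$Ax\ge\mathbf1\ \Longrightarrow\ \sum_j\psi(x_j)\ge(1-4\varepsilon)\gamma(\ell)\,\nu,$$

$$Ax\le\mathbf1\ \Longrightarrow\ \sum_j\varphi(x_j)\le\big((1+2\varepsilon)\rho((1-3\varepsilon)\ell)+\ell^{-d}\big)\nu.$$

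*The same holds for each fixed $\ell\ge\ell_0$ if the bounds on $m$ are replaced by the condition that all column sums are at most $e^{(1+\varepsilon)\ell}$.*

**Proof.** Take $\nu=|V|$. Lemma 3 and Propositions 3 and 4 give the two cases, so only the sizes remain to be checked.

Start from (LC1) with exponent $s+1$. The matrix has at most $N^{c_0}e^{\ell+o(\ell)}$ rows, where $c_0$ is an absolute constant. Put $\ell=\lceil(2c_0/\varepsilon)\ln N\rceil$. Instances of bounded size can be solved directly, so assume that $N$ is large. Then $(\log N)^{-s-1}\le\ell^{-s}$ and $m\le e^{(1+\varepsilon)\ell}$. The construction takes polynomial time, and repeating rows ensures $m\ge e^\ell$.

For fixed $\ell$, start from (LC2) with $\delta=\ell^{-s}$. Every vertex lies in $\ell^{O(1)}$ tests, and $|\mathcal G|=\ell^{O(1)}$. Each column sum is therefore at most $\ell^{O(1)}|\mathcal H|\le e^{(1+\varepsilon)\ell}$. $\square$

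## 5 Approximation thresholds

### 5.1 Optimality of the greedy algorithms

**Theorem 4** *Let $\psi$ be a subadditive cost shape and let $0<\delta<1$. Unless P = NP, no polynomial-time algorithm approximates $\mathrm{Cover}(\psi)$ within $(1-\delta)\gamma(\ln m)$ for all large $m$. For every sufficiently large fixed $k$, the same holds for the ratio $(1-\delta)\gamma(\ln k)$ on instances with column sums at most $k$. Both claims hold even if all $F_j=\psi$.*

**Proof.** Apply Theorem 3, taking $\ell=\lfloor(\ln k)/(1+\varepsilon)\rfloor$ for the second claim. By Proposition 1, the algorithm would return cost at most $(1-\delta)(1+2\varepsilon)\gamma(\ell)\nu$ in the Yes case. In the No case every solution costs at least $(1-4\varepsilon)\gamma(\ell)\nu$. For small $\varepsilon$ these bounds are separated by a constant factor. Proposition 2 lets us compute $\gamma(\ell)$ accurately enough to tell them apart. $\square$

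**Theorem 5** *Let $\varphi$ be a superadditive and doubling profit shape and let $\delta>0$. Unless P = NP, no polynomial-time algorithm obtains a fraction $(1+\delta)\rho(\ln m)$ of the optimum of $\mathrm{Pack}(\varphi)$ for all large $m$. This holds even if $A$ is a 0-1 matrix and all $F_j=\varphi$.*

**Proof.** By Proposition 1 we can choose $d$ in Theorem 3 so that $\ell^{-d}=o(\rho(\ln m))$. Since $(1-3\varepsilon)\ell\ge(1-4\varepsilon)\ln m$, the optimum in the No case is at most

$$\big((1+2\varepsilon)(1+4C\varepsilon)+o(1)\big)\rho(\ln m)\,\nu.$$

In the Yes case the algorithm would return at least $(1+\delta)\rho(\ln m)\nu$. For small $\varepsilon$, Propositions 1 and 2 let us distinguish the two cases. $\square$

### 5.2 Packing when small fractions earn nothing

A constant penalty makes small fractions worthless, so its profit shape is not doubling. For such shapes we use the symmetric-polynomial tail bound of [17] and adapt the clique reduction of Chekuri and Khanna [4].

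**Theorem 6** *Let $\varphi$ be a profit shape with $x_0=\inf\{x:\varphi(x)>0\}>0$, and put $\kappa=\lceil1/x_0\rceil$. Then $\mathrm{Pack}(\varphi)$ has a polynomial-time $O(m^{1/\kappa})$-approximation. Unless P = NP, it has no polynomial-time $O(m^{1/\kappa-\delta})$-approximation for any $0<\delta<1/\kappa$.*

**Proof.** Fix a rational $\xi\le1$ with $\varphi(\xi)>0$ and $(\kappa-1)\xi<1$. Put $b=\prod_{r=0}^{\kappa-1}(1/\xi-r)>0$. Choose $\lambda\le1$ of order $m^{-1/\kappa}$ with $m\lambda^\kappa\le b/3$. If $p_{\max}\ge\lambda z^{LP}/12$, return the most profitable item.

Otherwise, let $y$ solve the relaxation, and let $X_j$ be independent 0-1 variables with means $\lambda y_j$. For row $i$, let $E_i$ be the sum of $\prod_ra_{ij_r}X_{j_r}$ over all ordered $\kappa$-tuples of distinct items. Then $\mathbb EE_i\le\lambda^\kappa$. Summing over one index at a time shows that $\sum_ja_{ij}X_j>1/\xi$ implies $E_i\ge b$. The variance of $\sum_jp_jX_j$ is at most $p_{\max}\lambda z^{LP}$. Hence

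$$\frac1b\sum_iE_i+4\Big(\frac{\sum_jp_jX_j}{\lambda z^{LP}}-1\Big)^2$$

has expectation at most $2/3$. This polynomial has constant degree, so the method of conditional expectations finds in polynomial time a 0-1 vector $X$ at which it is less than 1. The solution $\xi X$ is feasible and earns at least $\varphi(\xi)\lambda z^{LP}/2$.

For the lower bound, take a graph with $N$ vertices and independence number $\alpha$. Introduce an item with $F_v=\varphi$ for each vertex. For each clique $Q$ of size $\kappa$, impose

$$\sum_{v\in Q}x_v+\frac1N\sum_{v\text{ adjacent to all of }Q}x_v\le1.$$

There are at most $N^\kappa$ rows, and every independent set is feasible. Items with positive profit have $x_v\ge1/\kappa$, so in a feasible solution they contain no clique of size $\kappa+1$.

An $O(m^{1/\kappa-\delta})$-approximation therefore finds $\Omega(\alpha/N^{1-\kappa\delta})$ vertices without such a clique. The Erdős–Szekeres proof of the Ramsey bound $\binom{\kappa+r-1}{\kappa}\le r^\kappa$ is constructive. It finds among these vertices an independent set of size $\Omega(\alpha^{1/\kappa}N^{\delta-1/\kappa})$. Since $\alpha\le N$, this approximates the maximum independent set within $O(N^{1-\delta})$, which is NP-hard [21]. $\square$

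## 6 Conclusions

Assuming P ≠ NP, we determined the approximability of set covering with penalized fractional values for every subadditive cost shape, including the leading constant. We did the same for packing with superadditive doubling shapes, and found the optimal exponent when small fractions earn nothing. Every piecewise polynomial convex profit shape falls under one of the two packing results. Wherever the formulas (1) give the threshold, a greedy algorithm with one well-chosen step size is asymptotically optimal.

Two cases remain open. For shapes that are not subadditive (respectively, superadditive), Theorem 3 still holds, but we do not have matching algorithms. We also have no sharp result for profit shapes that are positive on $(0,1]$ but not doubling, such as $e^{1-1/x}$.
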